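# Limits of Linear and Semidefinite Programming for Max-Min Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the natural linear program for max-min fair allocation of $m$ indivisible goods with additive utilities can be strengthened. Our main result is that an integrality gap of $m^{\Omega(1/r^2)}$ survives $r$ levels of the sum-of-squares hierarchy. A polynomial gap was previously known for one level of Sherali–Adams. If a $1/k$ fraction of the agents may be left poor, rounding within the support of a level $r$ solution still loses a factor $k^{\Omega(1/r^2)}$, for $k$ large in terms of $r$.

The loss $m^{\Omega(1/r^2)}$ also holds for *every* linear strengthening of size $m^r$, provided the rounding uses only variables of value at least $m^{-r}$. It holds for *every* semidefinite strengthening of size $m^r$, provided the rounding inflates assignment probabilities by at most a small fixed power of $m$. No complexity assumption is used.

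**Keywords:** Fair Allocation, Santa Claus Problem, Integrality Gaps, Sum-of-Squares, Extended Formulations

## 1 Introduction

One of the simplest standards for dividing $m$ indivisible goods among $n$ agents is to make the worst-off agent as well off as possible. The resulting problem is called Max-Min Allocation (MMA), or the Santa Claus problem. Golovin [12] studied its assignment LP for additive utilities. He showed that the integrality gap is $n$, and that rounding gives all but a $1/k$ fraction of the agents utility $\mathsf{OPT}/k$. He also showed that a rounding which *respects* the LP solution, meaning that it stays inside its support, cannot improve on this trade-off. He closed by asking whether efficiently separable constraints could repair the LP.

Stronger programs do help. The configuration LP of Bansal and Sviridenko [3] has gap $\Theta(\sqrt n)$ [3, 9]. Chakrabarty, Chuzhoy and Khanna [7] use larger programs to obtain an $O(m^\epsilon)$ approximation in time $m^{O(1/\epsilon)}$, and a polylogarithmic one in quasi-polynomial time. Bateni, Charikar and Guruswami [4] obtain similar guarantees for a special case on directed graphs.

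Less is known about the limits of this approach. Bamas [2] proved that a polynomial gap survives one level of the Sherali–Adams hierarchy. He conjectured that deeper versions of his instance keep a gap of $n^{\Omega(1/r)}$ for $\Omega(r)$ levels. Recently, Azar, Panigrahi and Vardi [1] ruled out polynomial time approximation within $2^{(\log m)^c}$, for some $c>0$, assuming the Almost-Exponential Time Hypothesis. Their factor is subpolynomial and their result is conditional.

Here we prove polynomial lower bounds unconditionally.

**Summary of Results.** Fix an integer $r\ge1$ and a real $\alpha\ge2$. All our instances have additive utilities in $\{0,1,T\}$, for an integer $T$.

We construct an instance with $m\le\alpha^{O(r^2)}$ goods on which level $r$ of the sum-of-squares hierarchy has gap more than $\alpha$ (Theorem 1). Thus every constant level has a polynomial gap, and a constant gap requires $\Omega(\sqrt{\log m})$ levels. The same follows for the weaker Sherali–Adams hierarchy. This is the qualitative behavior predicted by Bamas, on different instances and with exponent $1/r^2$ in place of $1/r$.

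It follows that no constant number of levels lets a respecting rounding replace Golovin's $\mathsf{OPT}/k$ by $\mathsf{OPT}/k^{o(1)}$ (Corollary 1).

We then allow arbitrary strengthenings of size $m^r$, which may use auxiliary variables and be tailored to the instance. On an instance with $m\le\alpha^{O(r^2)}$ goods, every such LP has a solution whose entries of value at least $m^{-r}$ support no $\alpha$ approximation (Theorem 2). Every such semidefinite program has a solution that cannot be rounded to an $\alpha$ approximation, with constant probability, without inflating some marginal by $m^{\Omega(1)}$ (Theorem 3). These results answer Golovin's question negatively for compact programs and such roundings. They do not cover all efficiently separable families of constraints.

Several ideas come from earlier work. Encoding a tree in a layered graph as an allocation goes back to [4]. The closest construction is that of [1], where a path replaces a partial assignment by one of many short descriptions, so that different paths merge. Their descriptions come from private information retrieval, and ours from random subspaces. We also use Grigoriev's lower bound for parity equations [16] and the lifting method for extended formulations [8, 13, 14, 18, 19].

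**Organization.** Section 2 builds the instance. Section 3 treats the sum-of-squares hierarchy, with and without poor agents. Section 4 treats arbitrary linear and semidefinite programs. Deferred proofs are given in Appendices A and B.

**Notation and Definitions.** Agent $a$ has utility $u_{ag}$ for good $g$, and utilities are additive. An allocation $\pi$ gives each good to one agent. We identify it with its incidence vector $(x_{ag})$. The largest achievable minimum utility is $\mathsf{OPT}$. Logarithms are to base 2.

When all utilities are at most $T$, the LP of [12] at target $T$ is the polytope $P(T)$ given by
$$x_{ag}\ge0,\qquad \sum_a x_{ag}=1\quad\forall g,\qquad \sum_g u_{ag}x_{ag}\ge T\quad\forall a.$$

**Definition 1.** *A level $r$ solution of value $T$ is a linear functional $\tilde{\mathbb E}$ on polynomials in the $x_{ag}$ such that $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}$ vanishes on all multiples of $x_{ag}^2-x_{ag}$ and of $\sum_a x_{ag}-1$, and*
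$$\tilde{\mathbb E}[p^2]\ge0,\qquad \tilde{\mathbb E}\Big[p^2\Big(\sum_g u_{ag}x_{ag}-T\Big)\Big]\ge0$$
*for every agent $a$ and every $p$ of degree at most $r$. An allocation respects $\tilde{\mathbb E}$ if it gives $g$ to $a$ only when $\tilde{\mathbb E}[x_{ag}]>0$.*

The usual definition imposes the vanishing conditions only in bounded degree, so our lower bounds apply to it as well.

**Definition 2.** *A strengthening is a convex set $Q\subseteq P(\mathsf{OPT})$ that contains every optimal allocation. It has linear size at most $s$ if it is an affine image of a polyhedron defined by $s$ inequalities and any number of equations. It has semidefinite size at most $s$ if it is an affine image of an affine slice of the cone of $s\times s$ positive semidefinite matrices.*

## 2 A Hard Instance of Max-Min Allocation

In our instance, a good allocation must label the edges of a graph one vertex at a time. The two ends of an edge must usually agree on its label, although the instance is too small to remember all the labels. Lemmas 1 and 2 are proved in Appendix A.

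### 2.1 Two Ingredients

The first ingredient enforces agreement.

**Lemma 1.** *There is an integer constant $C_1$ such that for every integer $t\ge2$ there are an integer $b\ge2$, a set of $2^{t^2}$ labels, and disjoint sets $Z,O$ with $|O|=2b^2$ and $|Z|+|O|<2^{C_1t}$, with the following properties.*

1. *Each label $y$ has a set $Z_y\subseteq Z$ of size $b$, and pairwise disjoint sets $O_{y,z}\subseteq O$ of size $b$, one for each $z\in Z_y$.*
2. *Each label $y$ has a set $B_y\subseteq O$ with $|B_y|\le2^{-t}|O|$.*
3. *If $y\ne y'$ and $z\in Z_y\cap Z_{y'}$, then $|O_{y',z}\setminus B_y|\le2^{-t}b$.*

Think of $z\in Z_y$ as a short record of $y$. Later a label $y'$ is claimed, and $z$ is exchanged for an element of $O_{y',z}$. True claims spread over half of $O$, while false claims crowd into the small set $B_y$. We call the elements of $Z\cup O$ *marks*, and write
$$M_y=Z_y\cup\bigcup_{z\in Z_y}O_{y,z}.$$

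The second ingredient is an unsatisfiable system that looks satisfiable in low degree. Consider a cubic graph with vertices $1,\dots,h$ and edge set $E$. Let $E(i)$ be the three edges at $i$. For $w\in\{0,1\}^E$, vertex $1$ requires $\sum_{e\in E(1)}w_e$ to be odd, and every other vertex requires its sum to be even. Let $\mathrm{viol}_i(w)$ indicate that the requirement at $i$ fails, and let $\mathrm{viol}=\sum_i\mathrm{viol}_i$. Each edge has two ends, so $\mathrm{viol}(w)\ge1$ for all $w$.

**Lemma 2** (Grigoriev [16])**.** *Let $h$ be a sufficiently large even integer and $d=\lfloor h/200\rfloor$. There are a cubic graph on $h$ vertices and a function $D:\{0,1\}^E\to\mathbb R$ with $|D|\le2^{|E|}$ such that the functional $\mathcal D[f]=\mathbb E_w[D(w)f(w)]$, with $w$ uniform, satisfies*
$$\mathcal D[1]=1,\qquad \mathcal D[f^2]\ge0,\qquad \mathcal D[\mathrm{viol}_i\cdot f]=0$$
*for all $i$ and all $f$ of degree at most $2d$.*

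### 2.2 The Instance, and Its Optimal Allocations

Fix $r\ge1$ and $\alpha\ge2$, and let $C_2=4+3C_1/2$. Take $h=C_3r$, where the even constant $C_3$ is so large that
$$h>2C_1(r+1),\qquad d\ge20C_2(r+1),\tag{1}$$
and that $h$ exceeds the absolute constants needed below. Take the graph of Lemma 2. Apply Lemma 1 with $t=\lceil4h\log\alpha\rceil$, and keep a set $Y$ of $N=2^{ht}$ labels. Let $T=b^3$.

A *state* of stage $i\in\{1,\dots,h+1\}$ is a tuple $\sigma=(\sigma_e)_{e\in E}$. For $e=\{j,j'\}$ with $j<j'$, the entry $\sigma_e$ is blank if $i\le j$, lies in $Z$ if $j<i\le j'$, and lies in $O$ if $j'<i$. The single state of stage 1 is the *root*. The states of stage $h+1$ are the *sinks*.

A *move* of stage $i\le h$ is a pair $(\sigma,\tau)$, where $\sigma$ is a state of stage $i$ and $\tau\in Y^{E(i)}$. We require $\sigma_e\in Z_{\tau_e}$ whenever $i$ is the later end of $e$. The *successors* of the move are the states $\sigma'$ of stage $i+1$ that agree with $\sigma$ outside $E(i)$ and satisfy
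$$\sigma'_e\in\begin{cases}Z_{\tau_e}&\text{if $i$ is the earlier end of $e$,}\\ O_{\tau_e,\sigma_e}&\text{if $i$ is the later end of $e$.}\end{cases}$$
Every move has exactly $T$ successors. States and moves are called *nodes*.

The instance $\mathcal I$ has an agent for each node other than a sink, and a good for each node other than the root. The nonzero utilities are as follows.

- Every agent except the root values its *own* good, the one with the same node, at $T$.
- A state $\sigma$ values each move $(\sigma,\tau)$ at $T$.
- A move values each of its successors at $1$.

Each stage has at most $2^{C_1t|E|}=N^{3C_1/2}$ states, and at most $N^3$ times as many moves. Hence, for an absolute constant $C$,
$$N\le n\le m\le N^{C_2}\le\alpha^{Cr^2}.\tag{2}$$

Let $\vec y\in Y^E$ be a labeling. A state $\sigma$ is *consistent* with $\vec y$ if $\sigma_e\in M_{y_e}$ for each nonblank entry. A move $(\sigma,\tau)$ is consistent if $\sigma$ is consistent and $\tau$ agrees with $\vec y$. Let $I_v(\vec y)$ indicate that node $v$ is consistent.

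Define $\pi_{\vec y}$ as follows. Each consistent state other than a sink receives its unique consistent move. Each consistent move receives all its successors. Every other agent keeps its own good, and the inconsistent sinks go to the root.

**Lemma 3.** *For every $\vec y$, $\pi_{\vec y}$ is an allocation giving each agent utility exactly $T$, and stage $i$ has $T^{i-1}$ consistent states. Moreover, $\mathsf{OPT}=T$.*

*Proof.* Successors of consistent moves are consistent. Conversely, a consistent state other than the root is a successor of exactly one consistent move, because each $o\in M_y\cap O$ lies in exactly one set $O_{y,z}$. This proves the first sentence. In any allocation of positive value, the root receives some move. That move loses its own good, so its utility is at most $T$. □

### 2.3 What an Approximate Allocation Must Contain

A *coloring* $\beta$ is a family of maps $\beta_e:Y\to\{0,1\}$, one for each edge. Write $\beta(\vec y)=(\beta_e(y_e))_{e\in E}$. A move $g=(\sigma,\tau)$ of stage $i$ is *bad* if the bits $\beta_e(\tau_e)$ fail the requirement at $i$. We then call the agent–good pair $(\sigma,g)$ bad as well. For $X=(x_{ag})$, define
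$$c_\beta(X)=\sum_{i=1}^h T^{-(i-1)}\sum_{\text{bad pairs }(\sigma,g)\text{ of stage }i}x_{\sigma g}.$$
By Lemma 3,
$$c_\beta(\pi_{\vec y})=\mathrm{viol}(\beta(\vec y)).\tag{3}$$
So every $\pi_{\vec y}$ uses a bad pair. The same is true of allocations far from optimal.

**Lemma 4.** *If $\pi$ gives every agent of $\mathcal I$ utility at least $T/\alpha$, then $c_\beta(\pi)\ge\alpha^{-h}$ for every coloring $\beta$.*

*Proof.* Fix an order on the moves, and consider the following random walk.

> **Procedure:** WALK($\pi$)
>
> Let $\sigma$ be the root. For $i=1,\dots,h$:
> 1. Go to the first move $(\sigma,\tau)$ that $\pi$ gives to $\sigma$.
> 2. Replace $\sigma$ by a uniformly random successor among those that $\pi$ gives to this move.

No agent on the walk holds its own good. So step 1 is always possible, and step 2 has at least $T/\alpha$ choices. Since each good has one owner, a visited node determines the entire walk leading to it. This has two consequences.

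- (a) A given move of stage $i$ is visited with probability at most $(\alpha/T)^{i-1}$.
- (b) Conditioned on the move of stage $j$, a given sink is reached with probability at most $(\alpha/T)^{h-j+1}$.

For $e=\{j,j'\}$ with $j<j'$, let $y_e$ and $y'_e$ be the labels that the walk gives $e$ at stages $j$ and $j'$. Call $e$ *broken* if they differ. Let $o_e$ be the entry of the final sink at $e$. We bound the probabilities of two events.

*Event I: $e$ is broken and $o_e\notin B_{y_e}$.* Condition on the move of stage $j'$. It determines $y_e$, $y'_e$, and an entry $z\in Z_{y_e}\cap Z_{y'_e}$. If $e$ is broken, then by Lemma 1 at most $2^{-t}T$ successors have their entry at $e$ outside $B_{y_e}$. So the event has probability at most $2^{-t}\alpha$.

*Event II: $o_e\in B_{y_e}$, and no edge whose earlier end precedes $j$ is broken.* Condition on the move $(\sigma,\tau)$ of stage $j$, and count the sinks at which the event can occur.

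- An edge with both ends before $j$ has its entry fixed.
- An edge $f$ with exactly one end before $j$ is unbroken, so $o_f$ lies in the fixed set $O_{y_f,\sigma_f}$ of size $b$.
- Every remaining edge has at most $2b^2$ possible entries, and $e$ itself has at most $2^{-t}\cdot2b^2$.

There are $3(h-j+1)$ edge ends at the vertices $j,\dots,h$. So the count is at most $2^{-t}2^{|E|}T^{h-j+1}$. By (b), the event has probability at most $2^{-t}2^{|E|}\alpha^h$.

If some edge is broken, choose one whose earlier end is smallest. One of the two events occurs for it. As $2^{-t}\le\alpha^{-4h}$, the probability of a broken edge is at most
$$|E|\,2^{-t}\big(\alpha+2^{|E|}\alpha^h\big)\le3h\,2^{3h/2}\alpha^{-3h}\le\tfrac12 .$$
If no edge is broken, the walk defines a labeling $\vec y$. Since $\mathrm{viol}(\beta(\vec y))\ge1$, it visits a bad move. By (a), $\frac12\le\alpha^{h-1}c_\beta(\pi)$, and the claim follows from $\alpha\ge2$. □

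## 3 Integrality Gaps for the Sum-of-Squares Hierarchy

### 3.1 A Solution That Avoids All Bad Pairs

We would like to transfer Lemma 2 to $\mathcal I$. A direct substitution fails, because a single coordinate of $\pi_{\vec y}$ can depend on the labels of all the edges. However, it sees all but three of those labels only through a mark. We choose the coloring so that a few marks reveal nothing about the color of a label.

**Lemma 5.** *There are a coloring $\beta$ and a level $r$ solution $\tilde{\mathbb E}$ of value $T$ for $\mathcal I$ such that $\tilde{\mathbb E}[x_{ag}p^2]=0$ for every bad pair $(a,g)$ and every $p$ of degree at most $r$.*

*Proof.* Let $R=r+1$. For a set $S$ of marks, let $f_S(y)$ indicate that $S\subseteq M_y$.

*The coloring.* By (1), there are at most $2^{2RC_1t}<N$ sets $S$ of size at most $2R$. So there is a nonzero $\lambda\in\mathbb R^Y$ with $\sum_y\lambda_yf_S(y)=0$ for all of them. The case $S=\emptyset$ gives $\sum_y\lambda_y=0$. Normalizing the positive and negative parts of $\lambda$ yields distributions $\mu_0,\mu_1$ on $Y$, with disjoint supports, such that
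$$\mathbb E_{\mu_0}f_S=\mathbb E_{\mu_1}f_S\qquad\text{whenever }|S|\le2R.\tag{4}$$
Let every $\beta_e$ be the indicator of the support of $\mu_1$.

*The functional.* For $w\in\{0,1\}^E$, let $\mu_w$ be the product of the distributions $\mu_{w_e}$. Note that $\beta(\vec y)=w$ on its support. For a polynomial $q$, set
$$G_q(w)=\mathbb E_{\vec y\sim\mu_w}\,q(\pi_{\vec y}),\qquad \tilde{\mathbb E}[q]=\mathcal D[G_q].$$
Clearly $\tilde{\mathbb E}[1]=1$. By Lemma 3, $\tilde{\mathbb E}$ vanishes on all multiples of $x_{ag}^2-x_{ag}$, of $\sum_ax_{ag}-1$, and of $\sum_gu_{ag}x_{ag}-T$.

*Positivity.* We claim that if $\deg q\le R$, then $G_{q^2}$ is a sum of squares of polynomials in $w$ of degree at most $3R$.

For $j\in\{0,1\}$, define $K_j:\mathbb R^Y\to\mathbb R^Y$ by $(K_jf)(y)=\sqrt{\mu_j(y)}\,f(y)$. Since $f_Sf_{S'}=f_{S\cup S'}$, equation (4) says that the families $(K_0f_S)_{|S|\le R}$ and $(K_1f_S)_{|S|\le R}$ have the same Gram matrix. So some orthogonal map $U$ carries the second family to the first. Put $J_0=K_0$ and $J_1=UK_1$. Then
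$$J_0f_S=J_1f_S\qquad\text{whenever }|S|\le R.\tag{5}$$
View a function $F:Y^E\to\mathbb R$ as an element of $(\mathbb R^Y)^{\otimes E}$, and let $\Psi_F(w)=\big(\bigotimes_eJ_{w_e}\big)F$. Since $U$ is orthogonal,
$$\|\Psi_F(w)\|^2=\mathbb E_{\vec y\sim\mu_w}F(\vec y)^2 .$$

As a function of $\vec y$, each coordinate of $\pi_{\vec y}$ is $0$, $I_v$ or $1-I_v$, for some node $v$. So $F(\vec y)=q(\pi_{\vec y})$ is a linear combination of products of at most $R$ indicators $I_v$. Each such product has the form $\prod_e\phi_e(y_e)$. Apart from the at most $3R$ edges labeled by its moves, each factor $\phi_e$ equals some $f_S$ with $|S|\le R$. By (5), the vector $\bigotimes_eJ_{w_e}\phi_e$ depends on at most $3R$ bits of $w$.

Hence every coordinate of $\Psi_F$ has degree at most $3R$, and $G_{q^2}=\|\Psi_F\|^2$ proves the claim. As $3R\le d$, Lemma 2 gives $\tilde{\mathbb E}[q^2]\ge0$.

*Bad pairs.* Let $(a,g)$ be a bad pair of stage $i$, let $\deg p\le r$, and put $G=G_{x_{ag}p^2}=G_{(x_{ag}p)^2}$. By the claim, $\deg G\le6R\le2d$. If $\mathrm{viol}_i(w)=0$, then no labeling in the support of $\mu_w$ is consistent with $g$, so $G(w)=0$. Thus $G=\mathrm{viol}_i\cdot G$, and Lemma 2 gives $\mathcal D[G]=0$. □

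**Theorem 1.** *For every integer $r\ge1$ and real $\alpha\ge2$, there is an additive instance with at most $\alpha^{Cr^2}$ goods and utilities in $\{0,1,T\}$ that has a level $r$ solution of value $T$, although $\mathsf{OPT}<T/\alpha$.*

*Proof.* Take $\beta$ and $\tilde{\mathbb E}$ from Lemma 5, and change the utility of every bad pair of $\mathcal I$ to zero. By Lemma 5, $\tilde{\mathbb E}$ remains a level $r$ solution of value $T$.

Suppose some allocation gives every agent at least $T/\alpha$ in the new instance. Whenever it uses a bad pair $(\sigma,g)$, give $g$ to the agent $g$ instead. No utility decreases. The result gives every agent at least $T/\alpha$ in $\mathcal I$ and has $c_\beta=0$, contrary to Lemma 4. □

### 3.2 When Some Agents May Be Poor

**Corollary 1.** *Let $r\ge1$, $\alpha\ge2$ and $k>\alpha^{Cr^2}$. There are additive instances with arbitrarily many agents, each with a level $r$ solution of value $\mathsf{OPT}$, such that every allocation respecting that solution leaves more than $n/k$ agents with utility below $\mathsf{OPT}/\alpha$.*

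*Proof.* Take disjoint copies of $\mathcal I$. The optimum is still $T$. To define the solution, identify corresponding variables of the copies, set variables between different copies to zero, and apply the functional of Lemma 5. A respecting allocation keeps each good in its copy and uses no bad pair. By Lemma 4, each copy then contains an agent with utility below $T/\alpha$. By (2), each copy has fewer than $k$ agents. □

## 4 Arbitrary Linear and Semidefinite Strengthenings

We now let the program be designed with full knowledge of $\mathcal I$. By Lemma 4, it suffices to find a point $X$ in it and a coloring $\beta$ for which $c_\beta(X)$ is small. Lemma 6 and Theorem 3 are proved in Appendix B.

For a matrix $F$ indexed by labelings and colorings, define
$$L(F)=\mathbb E_{\vec y,\beta}\big[D(\beta(\vec y))\,F(\vec y,\beta)\big],$$
where $\vec y$ and $\beta$ are independent and uniform. A *rectangle* is the indicator matrix of the product of a set of labelings and a set of colorings.

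**Lemma 6.** *Every rectangle $F$ satisfies $L(F)\ge-N^{-d/9}$.*

**Theorem 2.** *For every integer $r\ge1$ and real $\alpha\ge2$, the additive instance $\mathcal I$ has $m\le\alpha^{Cr^2}$ goods and the following property. Every strengthening of linear size at most $m^r$ contains a point $X$ such that each allocation of value at least $\mathsf{OPT}/\alpha$ uses a pair with $u_{ag}>0$ and $x_{ag}<m^{-r}$.*

*Proof.* Let $Q$ have linear size $s\le m^r$, and let $\delta=N^{-d/20}$. By (1) and (2), $\delta\le m^{-r-1}$.

Suppose that $c_\beta\ge\delta$ on $Q$ for every $\beta$. We argue as Yannakakis does [22]. By LP duality, each function $c_\beta-\delta$ is a nonnegative combination of the $s$ slacks and the constant $1$. Evaluate at a preimage of each $\pi_{\vec y}$ and use (3). This writes the matrix
$$F(\vec y,\beta)=\mathrm{viol}(\beta(\vec y))-\delta$$
as a sum of $s+1$ nonnegative matrices of rank at most one, each with entries at most $h$. Decomposing both factors into level sets writes each of these as a nonnegative combination of rectangles, of total weight at most $h$.

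Since $\beta(\vec y)$ is uniform, $L(F)=\mathcal D[\mathrm{viol}-\delta]=-\delta$. Lemma 6 now gives
$$\delta\le(s+1)hN^{-d/9}.$$
As $s+1\le2/\delta$, this implies $N^{d/90}\le2h$, which is false for large $h$.

So $c_\beta(X)<\delta$ for some $\beta$ and some $X\in Q$. Lemma 3 shows that $T^h\le m$. Hence every bad pair has $x_{ag}<m\delta\le m^{-r}$. By Lemma 4, every allocation of value at least $T/\alpha$ uses a bad pair. □

The threshold $m^{-r}$ is not itself an obstacle when $r\ge3$. By Carathéodory's theorem, every point in the convex hull of the optimal allocations supports an optimal allocation on its entries of value at least $1/(mn+1)$.

For semidefinite programs, we consider randomized rounding.

**Theorem 3.** *There is an absolute constant $c>0$ such that the same instance has the following property. Every strengthening of semidefinite size at most $m^r$ contains a point $X$ such that, for every $K\ge1$, a random allocation satisfying*
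$$\Pr[a\text{ receives }g]\le Kx_{ag}\qquad\text{whenever }u_{ag}>0$$
*has value at least $\mathsf{OPT}/\alpha$ with probability at most $Km^{-c}$.*

## 5 Conclusions

We have shown that the polynomial losses in Golovin's LP, both in its integrality gap and in its bicriteria guarantee, persist at every constant level of the sum-of-squares hierarchy. For the roundings of Section 4, a polynomial loss persists in all linear and semidefinite programs of polynomial size.

We have not proved an upper bound matching the exponent $1/r^2$. It would also be interesting to prove Theorem 2 for semidefinite programs. Removing its threshold altogether looks much harder, since Hrubeš [17] has shown that bounds on nonnegative rank which tolerate arbitrarily small $\delta$ can imply Boolean circuit lower bounds.

## A Proofs for the Construction

**Proof of Lemma 1.** We use two standard concentration inequalities.

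- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\theta$ with probability at most $e^{-\theta^2/2}$ [6].
- A function of a uniform element of $SO(\ell)$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $\theta$ with probability at most $e^{-(\ell-2)\theta^2/24}$ [20, Theorem 5.17].

We work in $\mathbb R^{2p}$, where $p$ is a sufficiently large constant multiple of $t$.

*Labels.* Fix an orthogonal projection $\Pi$ of rank $p$. For uniform $U\in SO(2p)$, the function $\|\Pi U\Pi\|_F$ is 1-Lipschitz, and its square has mean $p/2$. So it exceeds $0.8\sqrt p$ with probability $e^{-\Omega(p^2)}$. Take $2^{t^2}$ independent random conjugates $\Pi_y$ of $\Pi$. By a union bound, we may fix them so that, writing $\Pi_y^\perp=I-\Pi_y$,
$$\|\Pi_y^\perp\Pi_{y'}^\perp\|_F^2=\mathrm{tr}(\Pi_y^\perp\Pi_{y'}^\perp)=\mathrm{tr}(\Pi_y\Pi_{y'})\le0.64\,p\qquad(y\ne y').\tag{6}$$

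*Marks.* Let $\rho$ round each coordinate to the nearest multiple of $1/100$. Points with the same rounding are within distance $0.02\sqrt p$. Let $\Lambda$ be the set of roundings of points of norm at most $2\sqrt p$. The grid cubes centered on $\Lambda$ lie in a ball of radius $3\sqrt p$, whose volume is $(9\pi p)^p/p!\le(9\pi e)^p$. Thus $|\Lambda|\le2^{O(t)}$.

Let $b=2^{C't}\ge2|\Lambda|$, where $C'$ is a sufficiently large integer constant. Let $O$ be a set of $2b^2$ indices, and draw independent standard Gaussian vectors $\xi_o\in\mathbb R^{2p}$ for $o\in O$. Let $Z=\Lambda\times\{1,\dots,2b\}$. Then $|Z|+|O|\le3b^2=2^{O(t)}$.

For each label $y$ and each $\lambda\in\Lambda$, list in order the indices $o$ with $\rho(\Pi_y\xi_o)=\lambda$. Cut the list into blocks of size $b$, discarding any remainder. Call the $j$th block $O_{y,(\lambda,j)}$. Finally, let
$$B_y=\{o:\|\Pi_y^\perp\xi_o\|\le0.9\sqrt p\}.$$

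*Three rare events.* The norm of a standard Gaussian vector in dimension $p$ has mean between $\sqrt{p-1}$ and $\sqrt p$. By Gaussian concentration and (6), for fixed $o$ and $y\ne y'$, each of the following has probability $e^{-\Omega(p)}\le2^{-t-1}$:
$$\text{(i) }\|\Pi_y\xi_o\|>2\sqrt p,\qquad\text{(ii) }o\in B_y,\qquad\text{(iii) }\|\Pi_y^\perp\Pi_{y'}^\perp\xi_o\|>0.85\sqrt p.$$
We want (i) and (ii) each to hold for at most a $2^{-t}$ fraction of $O$, for every $y$. We also want (iii) to hold for at most a $2^{-t}$ fraction of every block of $y'$, for all $y\ne y'$.

The blocks of $y'$ are determined by the vectors $\Pi_{y'}\xi_o$, which are independent of the vectors $\Pi_{y'}^\perp\xi_o$. So each requirement, after conditioning on these blocks in case (iii), concerns at least $b$ independent trials. By Hoeffding's inequality, it fails with probability at most $\exp(-b\,2^{-2t-1})$. There are at most $4b\,2^{2t^2}$ requirements. For large $C'$, we may therefore fix the $\xi_o$ so that all of them hold. This gives property 2.

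*Property 1.* For each $y$, at most $2^{-t}|O|\le b^2/2$ indices have rounding outside $\Lambda$. At most $|\Lambda|b\le b^2/2$ are discarded as remainders. Hence $y$ has at least $b$ blocks. Let $Z_y$ consist of the names $(\lambda,j)$ of $b$ of them.

*Property 3.* Let $z=(\lambda,j)\in Z_y\cap Z_{y'}$ and $o\in O_{y',z}$. Since $z\in Z_y$, some point in the range of $\Pi_y$ rounds to $\lambda$. The point $\Pi_{y'}\xi_o$ also rounds to $\lambda$, so $\|\Pi_y^\perp\Pi_{y'}\xi_o\|\le0.02\sqrt p$. Unless (iii) holds for $o$, it follows that $\|\Pi_y^\perp\xi_o\|\le0.87\sqrt p$, and so $o\in B_y$. □

**Proof of Lemma 2.** We include the standard argument. For large even $h$, there is a cubic graph in which every vertex set $W$ with $|W|\le h/2$ has at least $|W|/6$ boundary edges [5]. Call an edge set $S$ a *small cut* if $|S|\le4d$ and $S$ is the boundary of such a set $W$, possibly empty. Then $|W|\le24d<h/8$, and $W$ is unique because the graph is connected.

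Let $\mathrm{sgn}(S)=-1$ if $1\in W$, and $\mathrm{sgn}(S)=1$ otherwise. If $S$, $S'$ and $S\triangle S'$ are all small cuts, then $\mathrm{sgn}(S\triangle S')=\mathrm{sgn}(S)\,\mathrm{sgn}(S')$, since $|W\triangle W'|<h/4$. With $\chi_S(w)=(-1)^{\sum_{e\in S}w_e}$, let
$$D=\sum_{\text{small cuts }S}\mathrm{sgn}(S)\chi_S.$$
Clearly $|D|\le2^{|E|}$ and $\mathcal D[1]=1$.

Call two edge sets of size at most $2d$ equivalent if their symmetric difference is a cut. Inequivalent sets $A,A'$ have $\mathcal D[\chi_A\chi_{A'}]=0$. Within a class with representative $A_0$,
$$\mathcal D[\chi_A\chi_{A'}]=\mathrm{sgn}(A\triangle A_0)\,\mathrm{sgn}(A'\triangle A_0).$$
So this matrix is positive semidefinite, and $\mathcal D[f^2]\ge0$ for $\deg f\le2d$.

Lastly, $\mathrm{viol}_i=\frac12\big(1-\mathrm{sgn}(E(i))\chi_{E(i)}\big)$. If $|S|\le2d$, then $S$ and $S\triangle E(i)$ are both small cuts or neither is. In either case, $\mathcal D[\mathrm{viol}_i\chi_S]=0$. □

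## B Proofs for Arbitrary Strengthenings

We repeatedly use that $h$ is large, $d\le h$, $|E|=3h/2$, and $N=2^{ht}$ with $t\ge4h$.

**Proof of Lemma 6.** The partition below follows [11, 14], and the treatment of its error terms follows [18]. Let the rectangle be $\mathcal U\times\mathcal V$. Densities are taken with respect to the uniform distributions.

*The partition.* While the remaining part of $\mathcal U$ has density at least $N^{-d/2}$, do the following. Choose a maximal $A\subseteq E$ for which some $\zeta\in Y^A$ agrees with at least an $N^{-|A|/2}$ fraction of the remaining labelings. The empty set qualifies, so $A$ exists. Remove the labelings that agree with $\zeta$, as one part $\mathcal U_0$.

Since $N^{-d/2}N^{-|A|/2}\le N^{-|A|}$, we have $|A|\le d$. By maximality,
$$\Pr_{\vec y\in\mathcal U_0}[\vec y_S=\eta]\le N^{-|S|/2}\qquad(S\subseteq E\setminus A,\ \eta\in Y^S).\tag{7}$$

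For each part $\mathcal U_0$, split $\mathcal V$ according to the bits $(\beta_e(\zeta_e))_{e\in A}$. Discard the classes of density below $N^{-d/2}$, and discard the final remainder of $\mathcal U$. The discarded pairs $(\vec y,\beta)$ have total density at most $(1+2^d)N^{-d/2}$. So they contribute at least $-4^{|E|}N^{-d/2}$ to $L$.

*One piece.* Draw $(\vec y,\beta)$ uniformly from a surviving piece $\mathcal U_0\times\mathcal V_0$, and let $w=\beta(\vec y)$. The bits $w_A$ are fixed. Let $\psi(w)$ be $2^{|A|}$ times the indicator of their values. The law of $w$ has density
$$\psi\sum_{S\subseteq E\setminus A}\gamma_S\chi_S,\qquad\text{where }\gamma_S=\mathbb E\,\chi_S(w).$$

Let $v$ be the density function of the uniform distribution on $\mathcal V_0\subseteq\{0,1\}^{E\times Y}$, and let $v_j$ be its homogeneous part of degree $j$. Hypercontractivity gives $\|v_j\|_q\le(q-1)^{j/2}\|v_j\|_2$ for $q\ge2$ [21, Theorem 9.21]. Take $q=d\log N$, so that $\|v\|_{q/(q-1)}\le N^{d/(2q)}=\sqrt2$. Applying Hölder's inequality to $\|v_j\|_2^2=\langle v,v_j\rangle$ yields $\|v_j\|_2\le\sqrt2\,q^{j/2}$.

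For nonempty $S\subseteq E\setminus A$,
$$\gamma_S=\sum_{\eta\in Y^S}\Pr[\vec y_S=\eta]\;\hat v\big(\{(e,\eta_e):e\in S\}\big).$$
By Cauchy–Schwarz and (7),
$$|\gamma_S|\le N^{-|S|/4}\sqrt2\,q^{|S|/2}\le N^{-|S|/8}.$$
In particular, $\sum_{S\ne\emptyset}|\gamma_S|\le2^{|E|}N^{-1/8}\le1$.

The mean of $D(w)$ on the piece is $\sum_S\gamma_S\mathcal D[\psi\chi_S]$. If $|S|\le d$, then $\psi(1\pm\chi_S)$ is a nonnegative function of at most $2d$ bits. It is therefore the square of a function of degree at most $2d$, and Lemma 2 gives $|\mathcal D[\psi\chi_S]|\le\mathcal D[\psi]$. As $\gamma_\emptyset=1$, the terms with $|S|\le d$ have nonnegative sum.

Each other term has absolute value at most $2^{|E|}N^{-d/8}$. So the mean of $D(w)$ on the piece is at least $-4^{|E|}N^{-d/8}$.

The pieces are disjoint. Hence $L(F)\ge-2\cdot4^{|E|}N^{-d/8}\ge-N^{-d/9}$. □

**Proof of Theorem 3.** The *psd rank* of a nonnegative matrix is the least $s$ for which its entries can be written as $\mathrm{tr}(A_iB_j)$, with positive semidefinite $s\times s$ matrices $A_i,B_j$. We use the following theorem of Lee, Raghavendra and Steurer [19, Theorem 3.8].

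> Let $f:\{0,1\}^\ell\to[0,1]$ and $\epsilon\in(0,1]$. Suppose $\mathbb E D=1$, $\mathbb E[Dp^2]\ge0$ whenever $\deg p\le\Delta/2$, and $\mathbb E[Df]<-\epsilon$. For $N\ge2\ell$, the matrix with entries $f(z_S)$, indexed by $\ell$-subsets $S\subseteq\{1,\dots,N\}$ and strings $z\in\{0,1\}^N$, has psd rank at least
> $$\Big(\frac{c_0\,\epsilon N}{\Delta\ell^2\|D\|_\infty\log N}\Big)^{\Delta/4}\Big(\frac{\epsilon}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb E f},$$
> where $c_0>0$ is an absolute constant.

Let $Q$ have semidefinite size $s\le m^r\le N^{d/20}$, and let $\delta=N^{-1/2}$. Suppose that $c_\beta\ge\delta$ on $Q$ for every $\beta$.

Then the matrix $\mathrm{viol}(\beta(\vec y))-\delta$ has psd rank at most $s+1$ [10, 15]. Indeed, restricting to the smallest face of the cone that contains the slice makes the slice strictly feasible. Duality then writes $c_\beta-\delta$ as an inner product with a positive semidefinite matrix, plus a nonnegative constant. Now evaluate at a preimage of each $\pi_{\vec y}$ and use (3).

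Order $E$ and $Y$. Keep only the rows in which $\vec y$ is strictly increasing, and the columns in which all the $\beta_e$ coincide. Up to scaling, this is the matrix of the quoted theorem for $f=(\mathrm{viol}-\delta)/h$.

We have $\mathcal D[f]=-\delta/h$ and $\mathbb Ef\ge1/4$. Apply the theorem with $\ell=|E|$, $\Delta=4d$ and $\epsilon=\delta/(2h)$. Its first factor is at least $N^{d/3}$, and the product of the other two is at least $N^{-1}$. Thus $s+1\ge N^{d/3-1}$, contradicting $s\le N^{d/20}$.

So $c_\beta(X)<N^{-1/2}$ for some $\beta$ and some $X\in Q$. Bad pairs have positive utility, so a random allocation $\pi$ as in the statement has $\mathbb E\,c_\beta(\pi)\le KN^{-1/2}$. By Lemma 4 and Markov's inequality, it has value at least $T/\alpha$ with probability at most
$$K\alpha^hN^{-1/2}\le KN^{-1/4}\le Km^{-1/(4C_2)}.\qquad\square$$
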